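\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{On Conservation Laws without Invariance for Optimal Control Problems with Polyhedral Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study conservation laws that are linear in the costate and in the multipliers of the constraints, for problems $\dot x=u\in\mathbb R^n$ whose cost and state-input constraints are affine in $u$ and whose velocity set is a simple polytope. We characterize these laws and show that they hold along singular as well as bang-bang extremals. For $n\ge2$, with $m$ nondegenerate inequality constraints and no equality constraints, we find their exact maximal number. It is $\min(m,2n)$, unless $n=2$ and $m\ge6$ is even, when it is eight. The exceptional problems describe, locally, a moving polygon. For every $m\ge n+2$ the maximum is attained by a problem that has no nontrivial Noether law.
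\end{abstract}

\section{Introduction}

Noether's principle survives the introduction of constraints. Answering a question of Tikhomirov, Torres \cite{T} showed that a family of transformations leaving invariant the cost, the dynamics and the state-input constraints of an optimal control problem yields a conserved quantity $\psi\cdot\xi-H\tau$. The multipliers $\lambda$ of the constraints enter it only through a term of $H$ that vanishes along extremals. Can a term $\lambda\cdot\beta(t,x)$ produce conservation laws that no such invariance explains? If so, how many?

We answer these questions for problems that are affine in the control and have a simple polytope of velocities. Theorem~\ref{th:laws} describes all the laws. For nondegenerate inequality constraints, Theorems~\ref{th:bound} and~\ref{th:sharp} give their exact maximal number in every dimension, and show that it is reached without any invariance as soon as the polytope has more facets than a simplex.

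The closest results we know are \cite{T} and its unconstrained predecessor \cite{TQ}. Transformations depending on the costate are allowed in \cite{FT}, and a Noether theorem with a converse for differential equality constraints is given in \cite{LSZ}. These works relate laws to symmetries, but do not decide how many laws exist. Our exceptional problems are connected with the control of shrinking triangles and polygons \cite{JR,K}. There all polygons are allowed, and projective invariance is evident. We find that the corresponding laws persist on three-parameter families of polygons, where the invariance is lost.

\section{Polyhedral Control Problems and Optimality Conditions}

Let $q=(t,x)$ range over a connected open set $M\subset\mathbb R^{1+n}$. Problem $(P)$ consists in minimizing $\int L(t,x,u)\,dt$ subject to
\[
\dot x=u,\qquad \phi_j(t,x,u)=0\ \ (1\le j\le m-m'),\qquad \phi_j(t,x,u)\ge0\ \ (m-m'<j\le m).
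\]
Boundary conditions play no role, and $L=1$ gives the minimum time problem. The functions $L$ and $\phi_j$ are $C^\infty$ and affine in $u$. Thus $L=\theta_0(\dot q)$ and $\phi_j=\theta_j(\dot q)$ for certain $1$-forms $\theta_0,\dots,\theta_m$ on $M$, where $\dot q=(1,u)$. We always assume the following rank condition.
\begin{itemize}
\item[(R)] For each $q$, the set $U(q)$ of feasible controls is compact and of positive dimension, every constraint is active somewhere on it, and at each of its points the gradients $\partial\phi_j/\partial u$ of the active constraints are linearly independent.
\end{itemize}
Then $U(q)$ is a simple polytope with $m'$ facets, of a combinatorial type independent of $q$. A vertex $v$ has a set $J_v$ of $n$ active indices and defines a smooth vector field $f_v=(1,u_v(q))$, which spans the common kernel of the $\theta_j$, $j\in J_v$. Vertices $v$ and $w$ are adjacent when $J_v\cap J_w$ has $n-1$ elements.

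Put $H=\psi_0L+\psi\cdot u+\lambda\cdot\phi$. An \emph{extremal} is an admissible trajectory, on any time interval and with measurable control, together with multipliers satisfying the conditions of the maximum principle \cite{D,T}:
\begin{gather*}
\dot\psi=-\frac{\partial H}{\partial x},\qquad \frac{dH}{dt}=\frac{\partial H}{\partial t},\qquad \frac{\partial H}{\partial u}=0,\\
\psi_0=\mathrm{const}\le0,\qquad \lambda_j\ge0\ \text{ and }\ \lambda_j\phi_j=0\quad(j>m-m').
\end{gather*}
It is \emph{bang-bang} if it consists of finitely many integral curves of the $f_v$. By (R), $\lambda$ is a continuous function of $(q,\psi_0,\psi)$ pieced together from finitely many smooth ones, one for each vertex. Hence $\lambda(t)$ is locally Lipschitz, even where $u$ jumps. With $\lambda_0=\psi_0$, the condition $\partial H/\partial u=0$ gives
\begin{equation}\label{eq:p}
H\,dt-\psi\cdot dx=\sum_{j=0}^m\lambda_j\theta_j,
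\end{equation}
and the equations for $\psi$ and $H$ become
\begin{equation}\label{eq:adj}
\sum_{j=1}^m\dot\lambda_j\theta_j+\omega(\dot q,\cdot)=0,\qquad \omega=\sum_{j=0}^m\lambda_j\,d\theta_j .
\end{equation}

A \emph{linear law} is a quantity
\begin{equation}\label{eq:C}
C=\psi_0\beta_0(q)+\lambda_1\beta_1(q)+\dots+\lambda_m\beta_m(q),\qquad \beta_j\in C^\infty(M),
\end{equation}
that is constant along every extremal. By \eqref{eq:p}, terms $\psi\cdot\xi(q)-H\tau(q)$ are already included. We call $C$ a \emph{Noether law} if $C=\psi\cdot\xi(q)-H\tau(q)+\psi_0g(q)$. Equivalently, $\beta_j=\theta_j(V)$ for all $j\ge1$ and a single vector field $V$.

The identities of \cite{T}, imposed on all admissible trajectories, give only Noether laws, although the generators $\tau,\xi$ may there depend on $u$. Indeed, the linearized identities for the constraints and the dynamics contain $\dot u$ only in the terms $\phi_j\tau_u\dot u$ and $(\xi_u-u\tau_u)\dot u$. In the relative interior of $U(q)$ some $\phi_j$ is positive, and $\dot u$ can be changed by any vector parallel to $U(q)$. So $\tau$ and $\xi$ are constant on $U(q)$.

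Finally, for adjacent vertices $v,w$ consider the condition
\begin{equation}\label{eq:nd}
d\theta_j(f_v,f_w)\ne0 .
\end{equation}
We call $(P)$ \emph{switchable} if, at every point and for every edge, \eqref{eq:nd} holds for some $j\in\{0\}\cup(J_v\cap J_w)$. This means that the control can switch transversally across each edge. We call $(P)$ \emph{nondegenerate} if $m'=m$, $n\ge2$, and \eqref{eq:nd} holds, at every point and for every edge, for all $j\in J_v\cap J_w$. At a given point, the latter is an open and dense condition on the first derivatives of the constraints.

\section{Main Results}

Given $\beta_1,\dots,\beta_m$, let $\xi_v$ be the vector field defined by
\[
dt(\xi_v)=0,\qquad \theta_j(\xi_v)=\beta_j\quad(j\in J_v).
\]
For adjacent vertices, $\xi_v-\xi_w$ is a multiple of $f_v-f_w$. Our first result replaces the single generator of Noether's theorem by one generator for each vertex.

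\begin{theorem}\label{th:laws}
The quantity \eqref{eq:C} is a linear law if and only if
\begin{equation}\label{eq:det}
f_v\beta_j=d\theta_j(f_v,\xi_v)\qquad\text{for all vertices $v$ and all } j\in\{0\}\cup J_v .
\end{equation}
If $(P)$ is switchable, any expression that is linear in $\psi_0,\psi,H,\lambda$, has coefficients smooth in $(t,x,u)$, and is constant along all bang-bang extremals, agrees along them with a linear law.
\end{theorem}

\begin{proof}
Consider an extremal at an interior time where $q$ and $\lambda$ are differentiable and all its equations hold. Let $F$ be the face of $U(q)$ containing $u$ in its relative interior, $J$ the set of indices active on $F$, and $w$ a vertex of $F$. For $j\notin J\cup\{0\}$ the function $\lambda_j\ge0$ vanishes at this time, and so does $\dot\lambda_j$. Evaluating \eqref{eq:adj} on $\xi_w$ we obtain
\begin{equation}\label{eq:dC}
\dot C=\ell(\dot q),\qquad \ell=\sum_{j\in J\cup\{0\}}\lambda_j\,d\beta_j-\omega(\cdot,\xi_w).
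\end{equation}
Along an integral curve of $f_w$, \eqref{eq:adj} is a linear differential equation for the $\lambda_j$, $j\in J_w$. Any initial multipliers obeying the sign conditions strictly give a short extremal. Hence \eqref{eq:dC} with $F=\{w\}$ shows that \eqref{eq:det} is necessary.

Conversely, assume \eqref{eq:det}. We must show that $\ell(\dot q)=0$, which is clear if $F$ is a vertex. Otherwise let $W\subset\ker dt$ be the direction space of $F$. For each vertex $v$ of $F$, the vectors $e_v=f_v-\dot q$ and $c_v=\xi_v-\xi_w$ lie in $W$. By \eqref{eq:adj}, $\omega(\dot q,W)=0$. So \eqref{eq:det} gives
\[
\ell(\dot q)+\ell(e_v)=\ell(f_v)=\omega(f_v,c_v)=\omega(e_v,c_v).
\]
On $W^*$ put $h(y)=\max_v y(e_v)$. This is positive for $y\ne0$, because $u$ is interior to $F$. Put $c(y)=y(c_v)$, where $v$ attains the maximum. Two maximizing vertices are joined by a path of maximizing edges, and along an edge $c_v-c_{v'}$ is a multiple of $e_v-e_{v'}$. Thus $c$ is well defined, continuous and piecewise linear, and almost everywhere
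\[
\ell(\dot q)+\ell(\nabla h)=\omega(\nabla h,\nabla c).
\]
Multiply by $e^{-h}$ and integrate over $W^*$. The second term gives zero, since $\int\nabla e^{-h}=0$. So does the right-hand side, since $\omega(\cdot,\nabla c)$ is a bounded vector field on $W^*$ with zero distributional divergence. Therefore $\ell(\dot q)=0$.

For the last assertion, \eqref{eq:p} shows that along arcs of $f_v$ the given expression equals $\sum\lambda_j\beta_j^v(q)$, summed over $j\in\{0\}\cup J_v$. Let $v,w$ be adjacent, with $J_v\setminus J_w=\{k\}$ and $J_w\setminus J_v=\{l\}$. At any $q$, take multipliers supported on $I=\{0\}\cup(J_v\cap J_w)$, obeying the sign conditions strictly there, and with $\omega(f_v,f_w)\ne0$. They form a nonempty open subset of $\mathbb R^I$. By \eqref{eq:adj},
\[
\dot\lambda_k\,\theta_k(f_w)=-\omega(f_v,f_w)\ \text{ along } f_v,\qquad
\dot\lambda_l\,\theta_l(f_v)=\omega(f_v,f_w)\ \text{ along } f_w .
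\]
These two derivatives have opposite signs, so one arc followed by the other is an extremal switching at $q$. Constancy along it gives $\beta_j^v(q)=\beta_j^w(q)$ for $j\in I$. The edge graphs of a polytope and of its facets are connected, so $\beta^v_j$ does not depend on $v$. The necessity argument above then yields \eqref{eq:det}.
\end{proof}

\begin{remark}\label{rm:V}
In \eqref{eq:det} one may replace $\xi_v$ by any field $V$ with $\theta_j(V)=\beta_j$ for $j\in J_v$. Since $d\theta_j(f_v,V)=f_v\beta_j-\theta_j([f_v,V])$ for these $j$, the equations with $j\ne0$ say that $V$ preserves the line field of $f_v$.
\end{remark}

From now on there are no equality constraints. By \eqref{eq:det}, the vector $\beta=(\beta_1,\dots,\beta_m)$ then determines $\beta_0$ up to a constant. Let $N$ and $N_0$ be the dimensions of the real vector spaces of linear laws and of Noether laws, both taken modulo constant multiples of $\psi_0$. If $m=n+1$, the $\theta_j$ with $j\ge1$ form a coframe, and every linear law is a Noether law.

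For $n=2$ we number the constraints cyclically around $U(q)$. We say that they are \emph{of moving polygon type} if $m=2r$ and there are smooth maps $p_i(q)\in\mathbb R^3$, $i\in\mathbb Z/r$, any three consecutive ones linearly independent, such that, up to nowhere vanishing factors,
\begin{equation}\label{eq:poly}
\theta_{2i}=\det(p_i,p_{i+1},dp_i),\qquad \theta_{2i+1}=\det(p_i,p_{i+1},dp_{i+1}).
\end{equation}
The $p_i$ are homogeneous coordinates of the vertices of a polygon, and each constraint prescribes the sign of the normal velocity of one end of one side. For a convex polygon and suitable signs, the constraints say that the polygon shrinks.

\begin{theorem}\label{th:bound}
Let $(P)$ have no equality constraints.
\begin{itemize}
\item[(i)] If $(P)$ is switchable, then $N\le m+n$.
\item[(ii)] If $(P)$ is nondegenerate, then $N_0\le n+1$. Moreover $N\le\min(m,2n)$, unless $n=2$, $m\ge6$ is even, and the constraints are of moving polygon type near every point. In that case $N\le8$.
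\item[(iii)] Constraints of moving polygon type are nondegenerate, and with $L=1$ they give $N=8$.
\end{itemize}
\end{theorem}

We shall use a classical theorem of Lie and Tresse on second order differential equations; see \cite{Tr}, and \cite{KT} for the smooth setting. Let $\mathcal F$ be the manifold of incident point-line pairs of the real projective plane, with the line fields tangent to its two projections.
\begin{itemize}
\item[(LT)] If two line fields on a connected $3$-manifold span a contact distribution, the vector fields preserving both form a space of dimension at most $8$. If the dimension exceeds $3$, the structure is isomorphic near each point to an open subset of $\mathcal F$. On connected open subsets of $\mathcal F$, all local and infinitesimal symmetries are projective.
\end{itemize}
We also need the following elementary fact.

\begin{lemma}\label{lm:proj}
Let $\chi$ be a diffeomorphism between connected open subsets of the projective plane. Let $\mathfrak a\subset\mathfrak{sl}_3$ be the algebra of projective vector fields that $\chi$ carries to projective fields. If $\dim\mathfrak a\ge5$, then $\chi$ is projective.
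\end{lemma}

\begin{proof}
In affine charts, let $S$ be the trace-free part of $(D\chi)^{-1}D^2\chi$. This tensor is the difference of two projective connections. It is invariant under $\mathfrak a$, and vanishes identically only if $\chi$ is projective. Suppose $S\ne0$ on an open set. A projective field vanishing at four points in general position is zero. As $\dim\mathfrak a>4$, the fields of $\mathfrak a$ therefore span the tangent plane at some point of that set. Take this point as the origin of affine coordinates $y$.

Under $\mathfrak{sl}_2$, $S(0)$ transforms as the nonzero cubic $\det(y,S(y,y))$. Its annihilator thus has dimension at most $1$ in $\mathfrak{sl}_2$, and at most $2$ in $\mathfrak{gl}_2$. The isotropy subalgebra of $\mathfrak a$ has dimension at least $3$, so it contains a nonzero field without linear part. In suitable coordinates this field is $y_1(y_1\partial_1+y_2\partial_2)$. Its brackets with $\mathfrak a$ include fields vanishing at $0$ with linear parts $y_1\partial_2$ and $2y_1\partial_1+y_2\partial_2$. The first forces $S(0)$ to be a multiple of $dy_1^2\otimes\partial_2$. The second multiplies this tensor by $3$, a contradiction.
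\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
\emph{Step 1: proof of (i).} We prolong the system \eqref{eq:det} in the classical way. Work locally, and write $\equiv$ for equality modulo linear combinations of $\beta_1,\dots,\beta_m$ with smooth coefficients independent of the law. For $j\ge1$, the fields $f_v$ with $j\in J_v$ span $\ker\theta_j$, and all the $f_v$ span the tangent space. So \eqref{eq:det} gives
\[
d\beta_j\equiv a_j\theta_j\qquad(0\le j\le m).
\]
Here $a_0=0$, and $a_j=Y_j\beta_j$ for $j\ge1$, with $Y_j$ a fixed field such that $\theta_j(Y_j)=1$.

Let $v,w$ be adjacent, with $J_v\setminus J_w=\{k\}$ and $J_w\setminus J_v=\{l\}$. The forms $\theta_i$, $i\in J_v\cup J_w$, are a coframe. Define $V$ by $\theta_i(V)=\beta_i$ for these $i$. Then $V\equiv0$, and its directional derivatives satisfy $\theta_i(\partial_XV)\equiv a_i\theta_i(X)$. Hence $\partial_{f_v}V\equiv a_lf_v$ and $\partial_{f_w}V\equiv a_kf_w$. For $j\in\{0\}\cup(J_v\cap J_w)$, Remark~\ref{rm:V} gives
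\begin{align*}
-a_j\,d\theta_j(f_v,f_w)\equiv[f_v,f_w]\beta_j
&=f_v\bigl(d\theta_j(f_w,V)\bigr)-f_w\bigl(d\theta_j(f_v,V)\bigr)\\
&\equiv-(a_k+a_l)\,d\theta_j(f_v,f_w).
\end{align*}
Whenever \eqref{eq:nd} holds, we conclude that
\begin{equation}\label{eq:a}
a_j\equiv a_k+a_l .
\end{equation}

Now compute modulo linear combinations of both $\beta$ and $a$. The exterior derivative of $d\beta_i\equiv a_i\theta_i$ gives $da_i=\kappa_i\theta_i$ for some functions $\kappa_i$, with $\kappa_0=0$. Differentiating \eqref{eq:a} gives $\kappa_j\theta_j=\kappa_k\theta_k+\kappa_l\theta_l$, whence $\kappa_k=0$. Every index $k\ge1$ occurs for some edge. Thus $d\beta$ and $da$ are linear combinations of $\beta$ and $a$. As $M$ is connected, $\beta$ is determined by the values of $\beta$ and $a$ at one point $q$. If $\beta(q)=0$ and $a_i(q)=0$ for $i\in J_v$, then \eqref{eq:a} gives the same at the adjacent vertices, and so at all vertices. This proves (i).

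\emph{Step 2: the Noether laws.} In Steps 2--4, $(P)$ is nondegenerate. Let $\beta(q)=0$. We claim that the numbers $a_j(q)$, $j\ge1$, are all equal in each of three cases.
\begin{itemize}
\item If $n\ge3$, any two indices in $J_v$ are active on a common edge, so the claim follows from \eqref{eq:a} and connectedness.
\item If $n=2$ and $m=3$, then \eqref{eq:a} reads $2a_j=a_1+a_2+a_3$.
\item If $n=2$, $m\ge4$ and $\beta_j=\theta_j(V)$ is a Noether law, then $V(q)=0$ and $\theta_j\circ DV(q)=a_j\theta_j$. Any three $\theta_j$ are independent, so $DV(q)$ is scalar.
\end{itemize}
In these cases \eqref{eq:a} gives $a(q)=0$, and so $\beta=0$ on $M$. Consequently $N_0\le n+1$ always, and $N\le m$ if $n\ge3$ or $m=3$.

\emph{Step 3: $N\le2n$ for $n\ge3$.} Fix $q$ and a vertex $v$. Suppose that $\xi_v(q)=0$, and that $\xi_w(q)=0$ for the $n$ neighbours $w$ of $v$. These are at most $n+n$ linear conditions. For $j\in J_v$, \eqref{eq:det} shows that $d\beta_j(q)$ vanishes on $f_v$ and on the fields of the $n-1$ neighbours in the facet $j$. It therefore vanishes on $\ker\theta_j$.

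Let $z$ be adjacent to a neighbour $w$ of $v$, so that $\xi_z=s(f_z-f_w)$ at $q$ for some $s$. As $n\ge3$, there is an index $j\in J_v\cap J_w\cap J_z$, and
\[
0=f_z\beta_j=-s\,d\theta_j(f_z,f_w).
\]
Hence $s=0$, and our supposition passes from $v$ to $w$. It follows that $\beta(q)=0$, and $\beta=0$ by Step 2.

\emph{Step 4: $n=2$ and $N\ge5$.} Let $f_j$ be the vertex field with active indices $j,j+1$, read modulo $m$. By \eqref{eq:nd}, $f_{j-1}$ and $f_j$ span a contact distribution $\ker\theta_j$. For a given law, define $V_j$ by $\theta_i(V_j)=\beta_i$ for $i=j-1,j,j+1$. It preserves the line fields of $f_{j-1}$ and $f_j$, and $V_{j+1}-V_j$ is a multiple of $f_j$.

By the contact condition, a multiple of $f_j$ that preserves the line field of $f_{j-1}$ or of $f_{j+1}$ is zero. So if $V_j$ is a multiple of $f_j$ on an open set, then $V_j,V_{j+1},\dots$ vanish there in turn, and $\beta=0$ by Step 1. Thus, on every open set, the fields $V_j$ form an $N$-dimensional space, even modulo $f_j$.

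By (LT), $N\le8$, and near any given point there are isomorphisms $\Phi_j$ of the pairs of line fields $(f_{j-1},f_j)$ into $\mathcal F\subset\mathbb P_{j-1}\times\mathbb P_j$, for $1\le j\le m+1$. Here $\mathbb P_j$ is the projective plane for odd $j$ and its dual for even $j$, and the component in $\mathbb P_i$ is constant along $f_i$. The $\mathbb P_j$-components of $\Phi_j$ and $\Phi_{j+1}$ differ by a local diffeomorphism $\chi$. It carries the projection of $V_j$ to that of $V_{j+1}$, so it is projective by Lemma~\ref{lm:proj}. Adjusting the $\Phi_j$ successively, we may assume that
\[
\Phi_j=(\pi_{j-1},\pi_j),\qquad 1\le j\le m+1 .
\]
Then all the fields $V_j$ of a law are induced by one matrix $B\in\mathfrak{sl}_3$.

The $\pi_j$ are the vertices and sides of a polygon with monodromy, in the sense familiar from \cite{MOT}. Indeed, by (LT), $\Phi_{m+1}=g\circ\Phi_1$, where $g$ is a collineation if $m$ is even and a correlation if $m$ is odd. Since $V_{m+1}=V_1$, the map $g$ fixes a space of matrices $B$ of dimension at least $5$. The centralizer in $\mathfrak{sl}_3$ of a nonscalar matrix has dimension at most $4$. If $m$ were odd, $g^2$ would therefore be the identity. The matrix $G$ of $g$ would satisfy $G^T=\pm G$, and hence be symmetric, being invertible of order three. But the solutions of $B^TG+GB=0$ then form a space of dimension $3$. So $m=2r$, $g$ is the identity, and the polygon closes.

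In homogeneous coordinates, $\theta_j$ and $\theta_{j+1}$ are nonzero multiples of $\langle\pi_{j-1},d\pi_j\rangle$ and $\langle\pi_{j+1},d\pi_j\rangle$. They are independent, so $\pi_{j-1}\ne\pi_{j+1}$ at every point. Let $p_i$ represent $\pi_{2i-1}$. Consecutive vertices are distinct, and so are consecutive sides. Hence three consecutive $p_i$ are independent, $r\ge3$, and \eqref{eq:poly} holds. This proves (ii).

\emph{Step 5: proof of (iii).} Given \eqref{eq:poly}, put $\pi_{2i-1}=[p_i]$ and $\pi_{2i}=[p_i\times p_{i+1}]$. The kernel of $d\pi_j$ is $\ker\theta_j\cap\ker\theta_{j+1}$, the line of $f_j$. Hence $(\pi_{j-1},\pi_j)$ is a local diffeomorphism into $\mathcal F$, and $\theta_j$ is a contact form. For $B\in\mathfrak{sl}_3$, let $V_j$ be the pullback of the corresponding field on $\mathcal F$. Then $V_{j+1}-V_j$ is a multiple of $f_j$. By Remark~\ref{rm:V}, $\beta_j=\theta_j(V_j)$ and $\beta_0=0$ solve \eqref{eq:det} when $L=1$. Explicitly, $\beta_j$ is obtained from $\theta_j$ by replacing each $dp_i$ with $Bp_i$. On any open set $\beta$ determines $V_j$, and so $B$. Therefore $N=8$.
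\end{proof}

The bounds on $N$ in (ii) are attained, and invariance is not needed to attain them.

\begin{theorem}\label{th:sharp}
For every $n\ge2$ and $m\ge n+1$ there is a nondegenerate problem on a ball $M$, with $L=1$, for which
\[
N=\begin{cases}8&\text{if $n=2$ and $m\ge6$ is even},\\ \min(m,2n)&\text{otherwise.}\end{cases}
\]
If $m\ge n+2$, it can be chosen with $N_0=0$.
\end{theorem}

\begin{proof}
\emph{Step 1: eight laws.} Let $m=2r\ge6$. Take $p_i(q)\in\mathbb R^2\times\{1\}$ affine in $q$, with the $p_i(0)$ forming a convex $r$-gon. In \eqref{eq:poly}, $\theta_{2i-1}$ and $\theta_{2i}$ are two independent linear functions of $dp_i$. We can thus choose the $dp_i$ so that $U(0)$ is a prescribed convex $m$-gon. Then (R) holds near $0$, and Theorem~\ref{th:bound}(iii) applies.

\emph{Step 2: linear models.} Let $U\subset\mathbb R^n$ be a simple polytope. By a \emph{model} of $U$ we mean a vector space $E\supset\mathbb R^{1+n}$, a skew form $\Omega$ on $E$, and linear extensions $b_j$ to $E$ of the facet forms of $U$, such that:
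\begin{itemize}
\item[(a)] the $b_j$ span $E^*$;
\item[(b)] $\Omega$ vanishes on $K_v=\bigcap_{j\in J_v}\ker b_j$, for every vertex $v$;
\item[(c)] $\Omega(f_v,f_w)\ne0$ for adjacent vertices.
\end{itemize}
A simplex has a model with $E=\mathbb R^{1+n}$, because the $f_v$ form a basis and the $K_v$ are lines. The direct sum of models is a model of the product of the polytopes, with the time coordinate embedded diagonally.

For every $k\ge4$, some $k$-gon has a model of dimension $4$. Take a convex $k$-gon with two vertices $(\pm1,0)$ and the others in the strip $|u_1|<1$, on both sides of the $u_1$-axis. Let $\Delta u$ run over its cyclically oriented edges, with slopes $\sigma=\Delta u_2/\Delta u_1$. Stretch the upper part vertically so that $\sum(\Delta u_2)^2/\Delta u_1=0$. Then $\sum\sigma\,\Delta u=0$. So there are points $\eta_v\in\mathbb R^2$ with $\Delta\eta=\sigma\,\Delta u$ on each edge and with $\eta_{v,1}=u_{v,2}$. On $\mathbb R^4$, with coordinates $(t,x_1,x_2,s)$, put
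\[
\Omega=dt\wedge dx_1-dx_2\wedge ds,\qquad b_j=\theta_j(t,x)-s\,\theta_j(0,\eta_v),
\]
where $v$ is either end of the side $j$. The space $K_v$ is spanned by $(1,u_v,0)$ and $(0,\eta_v,1)$, on which $\Omega$ takes the value $\eta_{v,1}-u_{v,2}=0$. Condition (c) holds because no edge is vertical. A vector lying in all the $K_v$ has $t+s\sigma=0$ for all slopes $\sigma$, and so is zero. This gives (a).

If $m\le2n$, take a product of $m-n$ simplices of total dimension $n$. If $m>2n$, take the product of such an $(m-2n+4)$-gon with $n-2$ intervals. In both cases we obtain a polytope with $m$ facets and a model of dimension $\min(m,2n)$.

\emph{Step 3: from a model to a problem.} Choose $z\in E$ with all $b_j(z)\ne0$. For $y\in E$ near $0$, put
\[
\rho=1+\Omega(y,z),\qquad \gamma=-\frac{\Omega(y,dy)}{2\rho},\qquad \Theta=dy+z\gamma,\qquad \theta_j=b_j\circ\Theta .
\]
Differentiation gives $d\gamma(X,Y)=-\Omega(\Theta X,\Theta Y)/\rho$, so
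\begin{equation}\label{eq:str}
d\theta_j(X,Y)=-\frac{b_j(z)}{\rho}\,\Omega(\Theta X,\Theta Y).
\end{equation}
Pull these forms back to a small ball $M\subset\mathbb R^{1+n}$ about $0$, by the inclusion or by any embedding $C^2$-close to it. At $y=0$ the map $\Theta$ is the identity. So (R) holds, and by (c) the problem is nondegenerate.

For $c\in E$ put $G_c=c+\mu y+\delta z$, where $\mu=\Omega(c,z)$ and $\delta=\Omega(c,y)/\rho$. Expanding,
\[
\Omega(\Theta X,G_c)=-\Omega(c,X)+\delta\,d\rho(X)+\mu\rho\,\gamma(X)=\rho\,(\mu\gamma-d\delta)(X).
\]
Hence
\[
dG_c(X)=\mu\,\Theta X-\rho^{-1}\Omega(\Theta X,G_c)\,z .
\]
Set $\beta_j=b_j(G_c)$ and $\beta_0=0$. At each point of $M$, both $\Theta f_v$ and $G_c-\Theta\xi_v$ lie in $K_v$. By (b) and \eqref{eq:str}, for $j\in J_v$,
\[
f_v\beta_j=-\frac{b_j(z)}{\rho}\,\Omega(\Theta f_v,G_c)=-\frac{b_j(z)}{\rho}\,\Omega(\Theta f_v,\Theta\xi_v)=d\theta_j(f_v,\xi_v).
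\]
The map $c\mapsto G_c(y)$ is invertible for small $y$, so by (a) we have $\dim E$ independent laws.

\emph{Step 4: removing the Noether laws.} Let $m\ge n+2$. In both constructions, $M$ is embedded in a space of larger dimension, namely $(\mathbb R^2)^r$ or $E$, where the $\theta_j$ span the cotangent spaces near $M$. The laws are $\beta_j=\theta_j(R)$, with $R$ in a finite-dimensional space $\mathcal R$ of ambient vector fields: the projective fields, or the fields $\Theta^{-1}G_c$. A nonzero $R\in\mathcal R$ vanishes on no open subset of $M$, and by Theorem~\ref{th:bound} there are no other laws. All this persists under small perturbations of the embedding.

The law given by $R$ is a Noether law exactly when $R$ is tangent to $M$. Suppose points $q_1,\dots,q_s$ have been chosen, $s\ge0$, and let $\mathcal R_s$ consist of the fields tangent to $M$ at these points. If $0\ne R\in\mathcal R_s$, choose a new point $q_{s+1}$ where $R\ne0$. Perturb the embedding near this point only, keeping its image fixed, so that $R$ is not tangent there. Then $\dim\mathcal R_{s+1}<\dim\mathcal R_s$. After finitely many steps $N_0=0$.
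\end{proof}

\begin{remark}
Some condition on the edges is necessary. If $L=1$ and the $\theta_j=dy_j$ have constant coefficients, then $\beta_j$ may be any smooth function of $y_j$, and $N=\infty$. Nor does switchability suffice in (ii). A product of $s$ moving triangle problems with a common time variable is switchable, with $n=2s$, $m=6s$ and $N=8s$. It attains the bound in (i). We have not determined the exact maximum for all switchable problems, or for problems with equality constraints.
\end{remark}

We close with an explicit problem having $N=8$ and $N_0=0$.

\section{Contraction of a Triangle}

Let $n=2$ and put $x_3=0$. Let $A(t,x)$ be the $3\times3$ matrix with zero diagonal and entries $A_{ij}=t+x_i-x_j$ for $i\ne j$, and let $g=I+A$. Near $(t,x)=0$, consider the minimum time problem with the six constraints
\[
\dot x=u,\qquad \phi_{ij}=\bigl(g(t,x)^{-1}A(1,u)\bigr)_{ij}\ge0\quad(i\ne j).
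\]
At the origin they define the hexagon $|u_1|,|u_2|,|u_1-u_2|\le1$, with sides in the cyclic order $31,32,12,13,23,21$. Since $A(1,u)=\dot g$, they are the constraints \eqref{eq:poly} for the columns $p_1,p_2,p_3$ of $g$, divided by $\det g$. They say that the triangle with these vertices shrinks.

By Theorem~\ref{th:bound}, the linear laws are given by $\beta_{ij}=(g^{-1}Bg)_{ij}$, $B\in\mathfrak{sl}_3$. Let $\Lambda=(\lambda_{ij})$ be the matrix of multipliers, with zero diagonal. The eight laws together read
\begin{equation}\label{eq:ex}
g\,\Lambda^Tg^{-1}=\mathrm{constant}.
\end{equation}

No nonzero $B$ gives a Noether law. To see this, let $\mathcal T$ be the linear space of all matrices $A(t,x)$. For $X\in\mathcal T$, the sum $X_{ij}+X_{ji}$ is the same for all pairs $i\ne j$. A Noether law requires $Bg-gD\in\mathcal T$ for some diagonal matrix $D(t,x)$, and $D$ must be the diagonal part of $Bg$. So $Bg-gD$ is a polynomial in $(t,x)$, and each of its homogeneous parts takes values in $\mathcal T$.

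The constant part gives $B=\Delta+A(s,y)$, with $\Delta$ diagonal. The quadratic part gives $AD_1\in\mathcal T$, where $D_1=\operatorname{diag}(d_1,d_2,d_3)$ is the diagonal part of $A(s,y)A(t,x)$. At $(t,x)=(1,0)$ we have $d_i=2s+3y_i-\sum_ky_k$, and the three sums are $d_i+d_j$. They are equal only if $y=0$. At $t=0$ the three sums are then $3s(x_i-x_j)^2$, so $s=0$. The linear part now gives $\Delta A-A\Delta\in\mathcal T$, with sums $2(\Delta_{ii}-\Delta_{jj})(x_i-x_j)$. Hence $\Delta$ is scalar, and $B=0$.

Relation \eqref{eq:ex} has a simple meaning. The nonzero multipliers lie in one row or in one column of $\Lambda$. If $\Lambda\ne0$, the constant matrix therefore has rank one, and its image and kernel define a fixed point and a fixed line of the projective plane. At every instant of such an extremal, either a vertex of the triangle is at that point, or a side of the triangle lies on that line.

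\end{document}
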